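# Model Checking CTMCs Against Timed Automata by Ordinary Differential Equations: Two Clocks, but Not Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the probability that a finite continuous-time Markov chain (CTMC) with positive exit rates is accepted by a deterministic timed automaton (DTA) with finite or Muller acceptance. For one clock, Chen, Han, Katoen and Mereacre reduced this probability to finitely many linear equations whose coefficients come from ordinary differential equations (ODEs). We obtain such an exact reduction for all two-clock DTA. The number of equations is linear in the size of the region graph, and the ODEs are linear with exponential-polynomial coefficients. Without the size bound, the reduction applies to any number of clocks if the region graph has *width* at most two, which is a condition on its cycles. For width one, which covers all DTA with nested resets, and for rational rates and probabilities, exact comparison with a rational threshold is decidable. Finally, we construct a three-clock DTA and a three-state CTMC whose acceptance probability, as a function on a segment of clock valuations, satisfies no algebraic differential equation.

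## 1. Introduction

Deterministic timed automata are a standard way to specify linear real-time properties of CTMCs. The verification problem is to determine $\Pr(\mathcal C\models\mathcal A)$, the probability that a path of the CTMC $\mathcal C$ is accepted by the DTA $\mathcal A$.

Chen, Han, Katoen and Mereacre [7] characterized this probability by a system of Volterra integral equations, whose unknowns are functions of the clock values. For a single clock they replaced that system by finitely many linear equations, with coefficients obtained from ODEs. They remarked that their method breaks down for two clocks, since resetting one clock leaves the value of the other undetermined. This paper determines for how many clocks a finite description by ODEs exists.

**Example 1.1.** A machine alternates between a state $s_1$ with exit rate $2$ and a state $s_2$ with exit rate $1$, starting in $s_1$. An alarm is raised at the first jump at which the last two residence times add up to at least $1$. (At the first jump there is only one residence time to count.) What is the probability that the alarm is raised on leaving $s_1$?

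A DTA with clocks $x,y$ expresses this property. On leaving $s_1$ it accepts if $y\ge1$ and otherwise resets $y$. On leaving $s_2$ it rejects if $x\ge1$ and otherwise resets $x$. The clocks are never reset together, and there is no bound on the time to acceptance. We will see that the answer is nevertheless $p(0)$, where
$$p''-2p'+2e^{t-2}p=0,\qquad p'(0)=2e^{-2},\qquad p(1)=1 .$$

Our results concern finite CTMCs with positive exit rates, and DTA with finite or Muller acceptance.

1. We define the *width* of the product of $\mathcal C$ and $\mathcal A$. It is at most the number of clocks. It equals one whenever the reset sets of $\mathcal A$ are nested (Lemma 3.4).
2. For width at most two, $\Pr(\mathcal C\models\mathcal A)$ is given exactly by a nonsingular system of linear equations. Its coefficients come from linear ODEs with exponential-polynomial coefficients (Theorem 4.4).
3. For two-clock DTA, $O(c^2|S||Q|)$ equations suffice, where $S$ is the set of states, $Q$ the set of locations and $c$ the largest constant (Theorem 4.5).
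4. For width one, the acceptance probability is an exponential polynomial on each region. With rational data, $\Pr(\mathcal C\models\mathcal A)$ can be compared exactly with any rational number (Theorem 4.7).
5. For three clocks, the acceptance probability as a function of the clock values can fail to satisfy any algebraic ODE, linear or not (Theorem 5.1).

Two clocks remain tractable because the undetermined clock value $t$ enters the equations only through the arguments $t$ and $1-t$. A third clock suffices to compute a Laplace transform, and this produces an incomplete gamma function.

**Related work.** The closest results are the single-clock theorem of [7] and the earlier Markov renewal approach of Donatelli, Haddad and Sproston [8]. For several clocks, the methods we know of are approximations. Barbot et al. [4] proposed a discretization, Fu [10] proved error bounds for a finite-difference scheme, and Chen et al. [6] treated bounded time. Feng et al. [9] use ODEs within a numerical scheme for the multi-clock partial differential equations. To our knowledge, neither an exact finite reduction for all two-clock DTA nor an obstruction for three clocks has been published.

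Several ingredients come from earlier work.

- Regions are due to Alur and Dill [1]. Absorption in bottom components is used in [7] and proved for semi-Markov processes by Brázdil et al. [5].
- Turning integral equations with semi-separable kernels into boundary value problems is classical [11]. Asarin, Basset and Degorre [2] reduce the entropy of timed automata with "one and a half clocks" to linear ODEs. The device of treating $y(t)$ and $y(1-t)$ as separate unknowns appears there.
- Exponential-polynomial kernels between regeneration points are familiar from stochastic state classes [14]. The use of the Lindemann–Weierstrass theorem in CTMC model checking goes back to Aziz et al. [3].
- Lemma 5.3 adapts Hölder's argument for the gamma function [13]. General criteria of this kind are given by Hardouin and Singer [12].

**Organization of the paper.** Section 2 fixes the models and the function classes. Section 3 introduces the region graph and its width. Section 4 contains the positive results, Section 5 treats three clocks, and Section 6 concludes.

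## 2. Preliminaries

### 2.1. Markov chains and timed automata

A CTMC $\mathcal C$ has a finite state set $S$, an initial state $s_0$, a labeling of the states by letters, a stochastic matrix $\mathbf P$ and exit rates $\lambda(s)>0$. It stays in $s$ for an exponentially distributed time with rate $\lambda(s)$ and then *jumps* to $s'$ with probability $\mathbf P(s,s')$. Self-loops count as jumps. We say that $\mathcal C$ is *rational* if all its rates and probabilities are rational.

A DTA $\mathcal A$ has a finite set $Q$ of locations, an initial location $q_0$ and a finite nonempty set $\mathcal X$ of clocks, which start at $0$. An edge carries a letter, a guard and a set $X\subseteq\mathcal X$ of clocks to reset. Guards are conjunctions of comparisons of clocks with integers in $\{0,\dots,c\}$, where $c\ge1$. For each location, letter and valuation, at most one edge is enabled. By adding a rejecting sink, we assume that exactly one is.

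As in [7], at each jump of $\mathcal C$ the automaton reads the label of the state being left. Under *Muller acceptance*, a path is accepted if the set of locations visited infinitely often belongs to a given family. *Finite acceptance* asks that a final location be reached. It becomes a special case of Muller acceptance once final locations are made sinks, so we treat only the latter. Loops at sinks reset no clock. For the measurability of acceptance, see [7, 10].

### 2.2. Three classes of functions

An *exponential polynomial* in $z=(z_1,\dots,z_j)$ is a finite sum of functions $p(z)e^{\alpha_1z_1+\dots+\alpha_jz_j}$, where $p$ is a complex polynomial and $\alpha\in\mathbb C^j$. The letter $E$ always denotes an exponential polynomial. The entries of a matrix exponential $e^{Gt}$ are examples.

An *exponential ODE* is a system
$$Y'(t)=A(t)Y(t)+b(t)$$
in which all entries of $A$ and $b$ are exponential polynomials. Its solutions are entire functions. Let $\mathcal L$ be the class of functions $E_0+\sum_iE_iY_i$, where $Y$ solves an exponential ODE.

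A function $y$ is *differentially algebraic* if $P(t,y,y',\dots,y^{(n)})=0$ for some $n$ and some nonzero complex polynomial $P$. For meromorphic $y$, this holds exactly when the field $\mathbb C(t,y,y',\dots)$ has finite transcendence degree over $\mathbb C$. Hence the differentially algebraic meromorphic functions form a field that is closed under affine changes of the variable. This field contains $\mathcal L$, since each member of $\mathcal L$ lies in a finitely generated field closed under differentiation.

## 3. The Region Graph and Its Width

### 3.1. Region graph construction

All clock values $\ge c$ are identified with $c$. A *region* is a tuple $\Theta=(k;B_1,\dots,B_j)$. Here $k\in\{0,\dots,c\}^{\mathcal X}$, and the nonempty *blocks* $B_1,\dots,B_j$ partition the set of *active* clocks $\{x\mid k(x)<c\}$. The number $j\ge0$ is the *dimension* of $\Theta$. The region has coordinates in
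$$\Delta_j=\{z\mid 0\le z_1\le\dots\le z_j\le1\}.$$
At the point $z$, a clock $x\in B_a$ has value $k(x)+z_a$ and inactive clocks have value $c$. We put $z_0=0$.

Regions and coordinates change in two ways.

- *Reset of $X\neq\varnothing$.* Set $k$ to $0$ on $X$. The new blocks are $X,B_1\setminus X,\dots,B_j\setminus X$, with empty sets omitted. The block $X$ gets coordinate $0$, and the other blocks *inherit* their coordinates. Resetting $\varnothing$ changes nothing, and all coordinates are inherited.
- *Delay, when $j\ge1$ and $z_j=1$.* Increase $k$ by one on $B_j$. The clocks of $B_j$ that are still active, if any, form a new first block with coordinate $0$. The blocks $B_1,\dots,B_{j-1}$ follow and inherit their coordinates.

**Definition 3.1 (Region graph).** The vertices are triples $v=(s,q,\Theta)$. If $\Theta$ has positive dimension, $v$ has a *delay edge*, which applies the delay operation to $\Theta$.

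Let the edge of $\mathcal A$ that is enabled at $q$, for the label of $s$ and the valuation $k+\frac12$, have reset set $X$ and target $q'$. For each $s'$ with $\mathbf P(s,s')>0$, the vertex $v$ has a *Markovian edge* of rate $\lambda(s)\mathbf P(s,s')$, which leads to $(s',q')$ and resets $X$.

The initial vertex is $v_0=(s_0,q_0,(0;\mathcal X))$. We keep only the set $V$ of vertices reachable from $v_0$.

The product of $\mathcal C$ and $\mathcal A$ is a Markov process on states $(v,z)$. All coordinates grow at unit speed, Markovian edges fire at their rates, and the delay edge is taken when $z_j=1$. This description is faithful because, almost surely, no jump happens while an untruncated clock has an integer value.

Let $f_v(z)$ be the acceptance probability from $(v,z)$. Thus $\Pr(\mathcal C\models\mathcal A)=f_{v_0}(0)$. We abbreviate (bottom) strongly connected component to (B)SCC.

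**Lemma 3.2.** *From every state, the process almost surely enters a BSCC and visits all its vertices infinitely often.*

*Proof.* Given the past, each residence time exceeds $c$ with probability at least $e^{-c\max_s\lambda(s)}$. So almost surely some vertex of dimension $0$ is visited infinitely often.

Call $z$ *proper* if $z_1<\dots<z_j<1$. From a proper state, each outgoing edge is taken with positive probability and almost surely leads to a proper state. A vertex $v$ of dimension $0$ carries a single state, which is proper. Hence each finite path from $v$ is followed with a positive probability that is the same at every visit.

If $v$ is visited infinitely often, then almost surely so is every vertex reachable from $v$. All these vertices therefore reach $v$, so they form a BSCC. ∎

On each BSCC, $f_v$ is consequently the constant $0$ or $1$, determined by the set of locations in that BSCC. We call this constant the *value* of the BSCC. Let $V^\circ$ be the set of vertices outside all BSCCs. From now on we assume $v_0\in V^\circ$, since otherwise $\Pr(\mathcal C\models\mathcal A)$ can be read off the graph.

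### 3.2. Width

By a *cycle* we mean a nonempty closed walk, not necessarily simple.

**Definition 3.3 (Width).** The *rank* of an edge is the number of coordinates that its target inherits. A cycle is *renewing* if every clock that is active somewhere on it is reset on it. The *width* of $(\mathcal C,\mathcal A)$ is the least $w\ge1$ such that every renewing cycle in $V^\circ$ contains an edge of rank less than $w$.

**Lemma 3.4.** *Let $w\geq1$. Suppose that every cycle of $\mathcal A$ has an edge that resets all but at most $w-1$ of the clocks reset on that cycle. Then the width is at most $w$ for every $\mathcal C$. In particular:*

1. *The width is at most $w$ if at most $w$ clocks are reset within each SCC of $\mathcal A$.*
2. *The width is one if the resets are nested, that is, if any two reset sets of $\mathcal A$ are comparable under inclusion.*

*Proof.* Delay edges increase $k$, so every cycle of the region graph contains Markovian edges. These project to a cycle of $\mathcal A$. Choose an edge on it as in the hypothesis. If the original cycle is renewing, at most $w-1$ active clocks escape the reset on this edge, so its rank is at most $w-1$. For (1) and (2), choose an edge of the cycle with a largest reset set. ∎

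The robot specification of [7] has two clocks but resets only one of them, so it has width one. The same holds for any hierarchy of deadlines in which restarting an outer timer also restarts all inner ones.

## 4. Verifying CTMCs Against DTA of Width at Most Two

Throughout this section, $w\in\{1,2\}$ and the width is at most $w$. We first derive equations for functions of one variable and then reduce them to linear equations.

### 4.1. Equations in one variable

Call an edge a *cut* if its rank is less than $w$ or its target lies in a BSCC. Let $V_*$ be the set of vertices in $V^\circ$ of dimension at most two. For $v\in V_*$ and $t\in[0,1]$, let $\iota_v(t)$ be the empty tuple, $(t)$ or $(0,t)$, according to the dimension of $v$. The *trace* of $v$ is the function $t\mapsto f_v(\iota_v(t))$.

A cut with target $v'\in V^\circ$ leads to a state $(v',\iota_{v'}(t'))$ with $v'\in V_*$. Here $t'$ is the inherited coordinate, or $0$ if there is none.

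Let $\varphi=(\varphi_v)_{v\in V_*}$ be any family of bounded measurable complex functions on $[0,1]$. Start the process in $(v,z)$ with $v\in V^\circ$, and stop it after the first cut. This happens almost surely, by Lemma 3.2. If the cut enters a BSCC, pay the value of that BSCC. Otherwise pay $\varphi_{v'}(t')$. Let $(\mathcal K\varphi)_v(z)$ be the expected payoff.

**Lemma 4.1.** *The family of traces is the only bounded measurable solution of*
$$\varphi_v(t)=(\mathcal K\varphi)_v(\iota_v(t))\qquad(v\in V_*,\ t\in[0,1]).\tag{1}$$
*For this family, $f_v=(\mathcal K\varphi)_v$ for all $v\in V^\circ$.*

*Proof.* The last claim is the strong Markov property, and it implies that the traces solve (1). Let $D$ be the difference of two solutions. Iterating (1) bounds $|D_v(t)|$ by $\sup|D|$ times the probability of still being in $V^\circ$ after $N$ cuts. By Lemma 3.2, this probability tends to $0$ as $N\to\infty$. ∎

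We now determine the shape of $\mathcal K$. A *list of primitives* is a finite sequence of functions
$$\psi_i(t)=\int_0^tE_i(\tau)\,\theta_i(\tau)\,d\tau ,$$
where each $\theta_i$ is the constant $1$, a member of $\varphi$, or an earlier $\psi_l$. A *term* on $\Delta_j$ is an expression
$$E(z)\,\theta(z_a-z_b+n),\qquad 0\le a,b\le j,\quad n\in\mathbb Z,$$
where $\theta$ is $1$, a member of $\varphi$ or a primitive, and the argument of $\theta$ lies in $[0,1]$ throughout $\Delta_j$.

For a vertex $v$ with region $(k;B_1,\dots,B_j)$, put
$$H_v(a)=\sum_{x\in B_a}(c-k(x)),\qquad H(v)=\sum_{a=1}^jH_v(a).$$

**Proposition 4.2.** *There is a list of primitives such that each $(\mathcal K\varphi)_v$, for $v\in V^\circ$, is a finite sum of terms. The expressions do not depend on the choice of $\varphi$. Moreover, every term of $(\mathcal K\varphi)_v$ with $\theta=\varphi_{v'}$ and $a\ne b$ satisfies*
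$$a,b\ge1\quad\text{and}\quad H(v')<H_v(a)+H_v(b).\tag{2}$$

*Proof.* Delete all cuts from the graph on $V^\circ$. We use induction over the SCCs of the remaining graph, treating successors first.

If $v$ has dimension $0$, all its edges have rank $0$. Then $(\mathcal K\varphi)_v$ is a linear combination of $1$ and values $\varphi_{v'}(0)$, as required.

Let $v$ have dimension $j\ge1$, and let $U$ be its SCC in the remaining graph. An edge starting in $U$ is *internal* if it is not a cut and ends in $U$. Otherwise it is an *exit*.

*Step 1: an exit is taken by time $1-z_j$.* Some clock $x$ is active at a vertex of $U$ and is reset by no internal edge. This is clear if there are no internal edges. Otherwise a cycle through all internal edges contains no cut, so it is not renewing.

Internal edges never decrease $k(x)$, so $k(x)$ is constant on $U$. Hence $x$ is active throughout $U$, and it is not in the last block at the source of any internal delay edge.

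Let $y$ be a clock reset by some internal edge. Just after this edge, $y$ is active and lies in an earlier block than $x$. Internal Markovian edges preserve this property. Internal delay edges preserve it too, because neither clock is in the last block. So the property holds at every vertex of $U$.

It follows that, at every vertex of $U$, no clock of the last block is reset by an internal edge. A delay edge increases $k$ on this block, so it cannot be internal. Internal edges therefore leave the last block unchanged. Starting from $(v,z)$, the process either takes a Markovian exit before time $1-z_j$ or takes a delay exit at that time.

*Step 2: decomposition by last resets.* On a path up to its exit, *mark* an internal step if it resets a clock that no later internal step resets. There are $r\le|\mathcal X|$ marked steps. Let $e_1,\dots,e_r$ be their edges, with reset sets $X_1,\dots,X_r$, and let $e_{r+1}$ be the exit. Only finitely many such lists occur. Fix one that occurs on some path.

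Put $Z_i=X_{i+1}\cup\dots\cup X_r$ for $0\le i\le r$, so that $X_i\not\subseteq Z_i$ for $i\geq1$. The chosen steps are exactly the marked ones if and only if the steps between $e_i$ and $e_{i+1}$ reset only clocks in $Z_i$. For $i=0$ this refers to the steps before $e_1$.

Let $G_Z$ be the rate matrix of the internal edges whose reset set is contained in $Z$, minus the diagonal matrix of exit rates. Let $\tau_i$ be the time of $e_i$, and put $\tau_0=0$. The density of the list at these times is a product of edge rates and of one entry from each matrix
$$\exp\big(G_{Z_i}(\tau_{i+1}-\tau_i)\big),\qquad 0\le i\le r .$$
It is thus an exponential polynomial. The contribution of the list to $(\mathcal K\varphi)_v(z)$ is the integral of this density, times the expected payoff after $e_{r+1}$, over
$$0\le\tau_1\le\dots\le\tau_{r+1}\le1-z_j.\tag{3}$$
For a delay exit, $\tau_{r+1}$ equals $1-z_j$ and is not an integration variable.

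Let $v''$ be the target of $e_{r+1}$. Each block of $v''$ has an *origin* $o$, determined by the list. If its clocks were last reset by $e_i$, then $o=\tau_i$. If they belong to the block $B_a$ of $v$ and have not been reset, then $o=-z_a$. Distinct blocks have distinct origins, viewed as formal variables. The coordinate of a block is $\tau_{r+1}-o$, up to a fixed integer.

The expected payoff after $e_{r+1}$ is a sum of terms in the coordinates of $v''$. For a cut this holds by definition, and otherwise by induction. Hence the integrand is a sum of expressions
$$E(z,\tau)\,\theta(o-o'+n),\qquad o,o'\in\{0,-z_1,\dots,-z_j,\tau_1,\dots,\tau_{r+1}\},\tag{4}$$
whose arguments lie in $[0,1]$ on the domain (3).

*Step 3: integration.* Integrate the variables $\tau_1,\tau_2,\dots$ in this order. If the argument of $\theta$ in (4) does not depend on the current variable, we only integrate $E$.

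Otherwise take the argument $\rho=o-o'+n$ as the new variable. Write $E=\sum_lE_l\,\widetilde E_l(\rho)$, where the $E_l$ depend only on the other variables. Add the functions $\int_0^t\widetilde E_l\theta$ to the list of primitives, and evaluate them at the two limits of integration. The limits for the current variable are $0$ and either the next $\tau_i$ or $1-z_j$. So the result is again a sum of expressions (4), with arguments in $[0,1]$. When all variables have been integrated, a sum of terms remains.

*Step 4: property (2).* A factor $\varphi_{v'}$ survives Step 3 only if its argument contains no integration variable. Suppose that such an argument is not constant.

If $e_{r+1}$ is a cut, then $v'=v''$ and the argument is $\tau_{r+1}-o$, where $o$ is the origin of the inherited block. So $e_{r+1}$ is a delay edge and $o=-z_a$ with $1\le a<j$. All clocks active at $v'$ come from $B_a\cup B_j$ without a reset, and $k$ has increased on $B_j$. Thus $H(v')<H_v(a)+H_v(j)$.

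If $e_{r+1}$ is not a cut, apply (2) at $v''$. Up to an integer, the argument is the difference of the origins of two distinct blocks $a'',b''$ of $v''$. These origins must be $-z_a$ and $-z_b$ with distinct $a,b\ge1$. The two blocks are then subsets of $B_a$ and $B_b$ on which $k$ has not decreased. Hence
$$H(v')<H_{v''}(a'')+H_{v''}(b'')\le H_v(a)+H_v(b).\qquad∎$$

### 4.2. Reduction to linear equations

Consider unknown functions $\theta_1,\dots,\theta_N$ on $[0,1]$, and expressions
$$\Lambda(t)=E(t)+\sum_{l=1}^N\ \sum_{\alpha\in\{t,\,1-t,\,0,\,1\}}E_{l,\alpha}(t)\,\theta_l(\alpha).$$
A *reflection system* has one equation for each unknown. The equation is either *explicit*, $\theta_i(t)=\Lambda_i(t)$, or *integral*, $\theta_i(t)=\int_0^t\Lambda_i(\tau)\,d\tau$. We use the same two words for the unknowns. We require an ordering of the explicit unknowns such that an explicit equation evaluates, among the explicit unknowns, only earlier ones at $t$ or $1-t$.

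**Lemma 4.3.** *Suppose that a reflection system with $N$ unknowns has exactly one bounded measurable solution. Then all $\theta_l$ belong to $\mathcal L$. The numbers $\theta_l(0)$ and $\theta_l(1)$ are components of the solution of a nonsingular system of $m\le3N$ linear equations. The coefficients of this system are obtained from $m+1$ initial value problems for one exponential ODE of dimension $2m$.*

*Proof.* In a bounded solution the integral unknowns are continuous. By induction along the ordering, so are the explicit ones. The integral unknowns are therefore continuously differentiable.

Replace $\theta_l(0)$ and $\theta_l(1)$ in all equations by new constants $u_{l,0}$ and $u_{l,1}$. Let $y(t)$ be the vector of the integral unknowns and these constants, and let $m$ be its length. Substituting along the ordering writes each $\theta_l(t)$ as an affine function of $y(t)$ and $y(1-t)$, with exponential-polynomial coefficients. Differentiating the integral equations, and adding $u_{l,\alpha}'=0$, gives
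$$y'(t)=A_0(t)\,y(t)+A_1(t)\,y(1-t)+b_0(t).\tag{5}$$
The solutions of the reflection system correspond bijectively to those solutions of (5) that satisfy
$$\theta_i(0)=0\ \text{ for each integral unknown},\qquad u_{l,\alpha}=\theta_l(\alpha)\ \text{ for all } l\text{ and }\alpha\in\{0,1\}.\tag{6}$$
These are $m$ affine conditions on $(y(0),y(1))$.

If $y$ solves (5) and $y(\frac12)=\xi$, then $Y(t)=(y(t),y(1-t))$ solves the exponential ODE
$$Y'=\begin{pmatrix}A_0(t)&A_1(t)\\-A_1(1-t)&-A_0(1-t)\end{pmatrix}Y+\begin{pmatrix}b_0(t)\\-b_0(1-t)\end{pmatrix},\qquad Y(\tfrac12)=\begin{pmatrix}\xi\\ \xi\end{pmatrix}.\tag{7}$$
Conversely, let $Y=(Y_1,Y_2)$ solve (7). Then $(Y_2(1-t),Y_1(1-t))$ solves the same initial value problem. So $Y_2(t)=Y_1(1-t)$, and $Y_1$ solves (5). The solutions of (5) are thus parametrized bijectively by $\xi\in\mathbb C^m$, and all $\theta_l$ lie in $\mathcal L$.

The vector $Y(0)=(y(0),y(1))$ is an affine function of $\xi$. This function is found by solving (7) for $\xi=0$ and for the $m$ unit vectors. Hence (6) becomes a square linear system for $\xi$. It has exactly one solution, so it is nonsingular. The constants $u_{l,\alpha}$ are components of $\xi$. ∎

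**Theorem 4.4.** *Let $(\mathcal C,\mathcal A)$ have width at most two, with any number of clocks.*

1. *$\Pr(\mathcal C\models\mathcal A)$ is a component of the solution of a finite nonsingular system of linear equations. Its coefficients are obtained from initial value problems for an exponential ODE constructed from the region graph.*
2. *Each $f_v$ is a finite sum of functions $E(z)\,y(z_a-z_b+n)$ with $y\in\mathcal L$. In particular, its restriction to any line segment in its region is differentially algebraic.*

*Proof.* Take $w=2$ and insert the expressions of Proposition 4.2 into (1). At $z=\iota_v(t)$, every argument has the form $n$ or $n\pm t$ and lies in $[0,1]$. It is therefore one of $0$, $1$, $t$ and $1-t$.

Regard the $\varphi_v$ as explicit unknowns, ordered by $H(v)$, and the primitives as integral unknowns. By (2), this is a reflection system. The primitives are determined by $\varphi$, so Lemma 4.1 shows that there is exactly one bounded measurable solution.

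Now apply Lemma 4.3. Claim 1 follows from $\Pr(\mathcal C\models\mathcal A)=\varphi_{v_0}(0)$. Claim 2 follows from $f_v=(\mathcal K\varphi)_v$ and Section 2.2. ∎

### 4.3. Two-clock DTA specifications

For two clocks the reflection system can be written down directly.

**Theorem 4.5.** *Theorem 4.4 applies to every CTMC and every two-clock DTA. The linear system can be chosen with*
$$m\le9|V|\le9\,|S|\,|Q|\,(3c^2+2c+1)$$
*unknowns, and the exponential ODE with dimension $2m$.*

*Proof.* The width is at most two by Lemma 3.4. There are $2c^2$ regions of dimension two, $c^2+2c$ of dimension one, and one of dimension zero. For $w=2$, every edge that is not a cut is a Markovian edge without reset in a region of dimension two.

Fix such a region, and collect the traces of its vertices in $V^\circ$ into a vector $\Phi$. Let $G$ be the rate matrix of the non-cut edges between these vertices, minus the diagonal matrix of exit rates. We write payoffs of cuts as functions of the inherited coordinate, and define three vectors:

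- $D(t)$ contains the payoffs of the delay edges.
- $R_2(t)$ contains the rate-weighted sums of the payoffs of those Markovian cuts that end in $V^\circ$ and inherit $z_2$.
- $R_1(t)$ contains the corresponding sums for the other Markovian cuts. These inherit $z_1$ or have a constant payoff.

From $(0,t)$, the coordinates after time $\tau\le1-t$ are $(\tau,t+\tau)$. So (1) reads
$$\Phi(t)=e^{G(1-t)}D(1-t)+\int_0^{1-t}e^{G\tau}\big(R_1(\tau)+R_2(t+\tau)\big)\,d\tau .$$
With the integral unknowns $\Psi_i(t)=\int_0^te^{G\tau}R_i(\tau)\,d\tau$, this becomes
$$\Phi(t)=e^{G(1-t)}D(1-t)+\Psi_1(1-t)+e^{-Gt}\big(\Psi_2(1)-\Psi_2(t)\big).$$

For a vertex of dimension one with exit rate $\lambda$, we get in the same way
$$\varphi_v(t)=e^{-\lambda(1-t)}D+e^{\lambda t}\big(\psi(1)-\psi(t)\big),\qquad\psi(t)=\int_0^te^{-\lambda\tau}R(\tau)\,d\tau .$$
Here $D$ is the constant payoff of the delay edge, and $R$ is the rate-weighted sum over the Markovian edges. A vertex of dimension zero needs no integral unknown.

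Delay edges decrease $H$, so these equations form a reflection system. It has at most $3|V|$ unknowns, and Lemmas 4.1 and 4.3 finish the proof. ∎

The entries of $e^{Gt}$ are transient probabilities of a CTMC. For one clock, such probabilities are the coefficients of the linear equations [7]. For two clocks they enter one level lower, as coefficients of the ODE.

**Example 4.6.** In Example 1.1, let $p(t)$ be the acceptance probability on entering $s_1$ with $(x,y)=(0,t)$. Let $\bar p(t)$ be the acceptance probability on entering $s_2$ with $(x,y)=(t,0)$. Then
$$p(t)=e^{-2(1-t)}+\int_0^{1-t}2e^{-2\tau}\bar p(\tau)\,d\tau,\qquad \bar p(1-t)=\psi(t):=\int_0^te^{-\tau}p(\tau)\,d\tau .$$
Hence $p'=2e^{2t-2}(1-\psi)$ and $\psi'=e^{-t}p$, with $p(1)=1$ and $\psi(0)=0$. Eliminating $\psi$ gives the boundary value problem stated in the introduction.

The function $p$ is not an exponential polynomial. Otherwise, take an exponent $\alpha$ of $p$ with largest real part. The summand $2e^{t-2}p$ would contain the exponent $\alpha+1$, which $p''-2p'$ cannot cancel. So linear ODEs with constant coefficients do not suffice for two clocks.

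### 4.4. Exact verification for width one

We use the Lindemann–Weierstrass theorem in the following form: if $\alpha_1,\dots,\alpha_n$ are distinct algebraic numbers, then $e^{\alpha_1},\dots,e^{\alpha_n}$ are linearly independent over the algebraic numbers.

Let $\mathbb K$ be the field of quotients of finite sums $\sum_i\beta_ie^{\alpha_i}$ with algebraic $\alpha_i,\beta_i$. By this theorem, equality in $\mathbb K$ is decidable.

**Theorem 4.7.** *Let $(\mathcal C,\mathcal A)$ have width one, with any number of clocks. Then every $f_v$ is an exponential polynomial. If $\mathcal C$ is rational, then $\Pr(\mathcal C\models\mathcal A)$ can be computed exactly as an element of $\mathbb K$, and its comparison with a given rational number is decidable.*

*Proof.* Take $w=1$. Every payoff is a constant or a value $u_{v'}=\varphi_{v'}(0)$. The proof of Proposition 4.2 therefore introduces no primitives, and it gives
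$$(\mathcal K\varphi)_v(z)=E_v(z)+\sum_{v'\in V_*}E_{v,v'}(z)\,u_{v'}.\tag{8}$$
This proves the first claim. Setting $t=0$ in (1) yields a square linear system for $u$. By (8), each of its solutions extends to a bounded solution of (1). So the system is nonsingular, by Lemma 4.1.

If $\mathcal C$ is rational, the Jordan forms of the matrices $G_Z$ give their exponentials effectively, with algebraic exponents and coefficients. Step 3 of Proposition 4.2 only integrates exponential polynomials and substitutes limits that are affine with integer coefficients. Thus the functions in (8) can be computed, with algebraic exponents and coefficients in $\mathbb K$.

Gaussian elimination over $\mathbb K$ now gives $u_{v_0}=\Pr(\mathcal C\models\mathcal A)$. To compare it with a rational number, first test for equality. If the two numbers differ, evaluate their difference with increasing precision until its sign is known. ∎

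## 5. Three-Clock DTA Specifications

We now show that the description of the functions $f_v$ by ODEs does not extend to three clocks. Put
$$\varepsilon=e^{-1},\qquad\kappa=\varepsilon^2/3,\qquad\omega=\varepsilon^3/3 .$$

**Theorem 5.1.** *There are a rational CTMC with three states, a three-clock DTA with finite acceptance, and a reachable vertex $v$ of dimension two such that, for $0<u<1$,*
$$f_v(0,1-u)=\frac{\varepsilon^3}{9}\int_0^1\cosh\big(\omega u(1-t)\big)\,\exp\big(\kappa(1-e^{-t})\big)\,dt .\tag{9}$$
*This function of $u$ is not differentially algebraic on any subinterval of $(0,1)$.*

### 5.1. The construction

The CTMC has three states, labeled $1,2,3$. All exit rates are $1$ and all transition probabilities are $\frac13$. Its jumps form a Poisson process of rate $1$. Apart from the first one, the letters read are uniform, mutually independent, and independent of the jump times.

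The DTA has clocks $x_0,x_1,x_2$, and we describe it by a program. Time is divided into *rounds*. A new round starts whenever $x_0$ reaches an integer or is reset. The *position* $\tau$ of a jump is the time elapsed since the start of its round. Let $u$ and $t$ be the positions at which $x_1$ and $x_2$, respectively, take integer values.

A reset of $x_1$ at position $\tau$ sets $u$ to $\tau$, and a reset of $x_2$ sets $t$ to $\tau$. A reset of $x_0$ at a position $\tau<\min(u,t)$ replaces $(u,t)$ by $(u-\tau,t-\tau)$. Accordingly, define
$$V_1F=\int_0^uF(\tau,t)\,d\tau,\qquad V_2F=\int_0^tF(u,\tau)\,d\tau,\qquad WF=\int_0^{\min(u,t)}e^{-\tau}F(u-\tau,t-\tau)\,d\tau .$$

Each instruction below occupies one round and rejects if its requirement fails. Resets happen at the first jump of the round. If the rest of the program accepts with probability $F(u,t)$, the last column gives the acceptance probability before the instruction. The entries follow from two facts: a first jump at position $\tau$ has density $e^{-\tau}$, and a sole jump at position $\tau$ in a round of length one has density $\varepsilon$.

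| Instruction | Requirement | Reset | Result |
|---|---|---|---|
| $\mathsf{start}$ | exactly one jump | $x_1,x_2$ | $\varepsilon\int_0^1F(\tau,\tau)\,d\tau$ |
| $\mathsf{draw}$ | exactly one jump | $x_2$ | $\varepsilon\int_0^1F(u,\tau)\,d\tau$ |
| $\mathsf{wait}$ | exactly one jump | none | $\varepsilon F$ |
| $\mathsf{mul}_1$ | exactly one jump, with $\tau<u$ | none | $\varepsilon uF$ |
| $\mathsf{mul}_2$ | exactly one jump, with $\tau>t$ | none | $\varepsilon(1-t)F$ |
| $\mathsf{int}_1$ | exactly one jump, with $\tau<u$ | $x_1$ | $\varepsilon V_1F$ |
| $\mathsf{int}_2$ | exactly one jump, with $\tau<t$ | $x_2$ | $\varepsilon V_2F$ |
| $\mathsf{early}$ | no jump with $\tau>t$ | none | $e^{t-1}F$ |
| $\mathsf{late}$ | no jump with $\tau<t$ | none | $e^{-t}F$ |
| $\mathsf{move}$ | a first jump with $\tau<\min(u,t)$ | $x_0$ | $WF$ |
| $\mathsf{move}'$ | a first jump with $\tau<t$ | $x_0$ | $\int_0^te^{-\tau}F(t-\tau)\,d\tau$ |

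The instruction $\mathsf{move}'$ is used only when $x_1$ is no longer needed, so that $F$ depends on $t$ alone.

There is also a branching instruction $\mathsf{choose}(p_1\mid p_2\mid p_3)$. It requires exactly one jump and continues with $p_i$ if the letter read is $i$. Its result is $\frac\varepsilon3(F_1+F_2+F_3)$.

The program is $\mathsf{start};\mathsf{draw};\mathsf P_1$, where for $i=1,2$:
$$\begin{aligned}
\mathsf P_i&=\mathsf{choose}(\mathsf R_1\mid\mathsf A_i;\mathsf P_{3-i}\mid\mathsf{reject}),\\
\mathsf R_i&=\mathsf{choose}(\mathsf{accept}\mid\mathsf B_i;\mathsf R_{3-i}\mid\mathsf{reject}),\\
\mathsf A_1&=\mathsf{mul}_1;\mathsf{mul}_2;\mathsf{choose}(\mathsf{int}_1;\mathsf{int}_2\mid\mathsf{reject}\mid\mathsf{reject}),\\
\mathsf A_2&=\mathsf{mul}_1;\mathsf{mul}_2;\mathsf{move};\mathsf{choose}(\mathsf{int}_1;\mathsf{int}_2\mid\mathsf{int}_1;\mathsf{wait}\mid\mathsf{int}_2;\mathsf{wait}),\\
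\mathsf B_1&=\mathsf{int}_2;\mathsf{late},\\
\mathsf B_2&=\mathsf{early};\mathsf{move}';\mathsf{late};\mathsf{late}.
\end{aligned}$$
A DTA loses track of a clock that is not reset for a long time. For this reason each loop alternates between two bodies, which reset different clocks but will turn out to have the same result.

**Lemma 5.2.** *The program is implemented by a three-clock DTA, and (9) holds at a reachable vertex.*

*Proof.* *Implementation.* At position $\tau$ of a round, the clock values are
$$x_0=n_0+\tau,\qquad x_1=n_1+\tau-u,\qquad x_2=n_2+\tau-t$$
for integers $n_i\ge0$. When $x_0$ reaches an integer, all $n_i$ increase by one. Each reset in the table sets the corresponding $n_i$ to zero and leaves those of the other clocks in use unchanged.

The clocks $x_1,x_2$ are reset in $\mathsf A_1$, and $x_0$ is reset in $\mathsf A_2$. From $\mathsf R_1$ on, only $x_2$ and $x_0$ are in use, and they are reset in $\mathsf B_1$ and $\mathsf B_2$, respectively. So the $n_i$ of the clocks in use stay bounded while the program runs.

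A location stores the current instruction, these $n_i$, whether the round has had a jump, and the pending branch of a $\mathsf{choose}$. At a jump, the automaton first completes the $\lfloor x_0\rfloor-n_0$ rounds that have ended since its previous move. The program terminates within three consecutive rounds without a jump, so this number is needed only up to a fixed bound. The automaton then processes the jump itself, using
$$\tau<u\iff x_1<n_1,\qquad \tau<t\iff x_2<n_2.$$
If the program has terminated, the automaton enters an accepting or a rejecting sink. This defines a DTA.

Let $v$ be a vertex reached at time $1$ after a single jump at time $u$. Its blocks are $\{x_0\},\{x_1,x_2\}$, its coordinates are $(0,1-u)$, and its location does not depend on $u$. The CTMC state in $v$ determines only the next letter, which $\mathsf{draw}$ ignores. So $f_v(0,1-u)$ is the acceptance probability of $\mathsf{draw};\mathsf P_1$.

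*The inner loop.* Put $JF=\int_0^te^{-\tau}F(\tau)\,d\tau$. The result of $\mathsf B_1$ is $\varepsilon JF$. The result of $\mathsf B_2$ is the same:
$$e^{t-1}\int_0^te^{-\tau}e^{-2(t-\tau)}F(t-\tau)\,d\tau=\varepsilon JF .$$
We have $J^n1=(1-e^{-t})^n/n!$. Summing over the number of iterations, $\mathsf R_1$ accepts with probability
$$g(t)=\frac\varepsilon3\sum_{n\ge0}\kappa^nJ^n1=\frac\varepsilon3\exp\big(\kappa(1-e^{-t})\big).$$

*The outer loop.* For continuous $F$, the function $I=V_1V_2F$ vanishes when $u=0$ or $t=0$. It also satisfies $(1+\partial_u+\partial_t)I=(V_1V_2+V_1+V_2)F$. Integrating the derivative of $\tau\mapsto-e^{-\tau}I(u-\tau,t-\tau)$ from $0$ to $\min(u,t)$ gives
$$W(V_1V_2+V_1+V_2)F=V_1V_2F .$$
Hence both $\mathsf A_1$ and $\mathsf A_2$ have the result $\frac{\varepsilon^5}3TF$, where $TF=u(1-t)V_1V_2F$. Since $\frac\varepsilon3\cdot\frac{\varepsilon^5}3=\omega^2$, the program $\mathsf P_1$ accepts with probability $\frac\varepsilon3\sum_{n\ge0}\omega^{2n}T^ng$.

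The operator $T$ acts separately on the two variables. In $u$, it maps $u^i$ to $u^{i+2}/(i+1)$. In $t$, integration by parts gives
$$\int_0^1(1-t)^i\,(1-t)V_2h\,dt=\frac1{i+2}\int_0^1(1-t)^{i+2}h\,dt .$$
Using these identities for $i=0,2,\dots,2n-2$, we obtain
$$\int_0^1T^ng\,dt=\int_0^1\frac{\big(u(1-t)\big)^{2n}}{(2n)!}\,g(t)\,dt .$$
All summands are nonnegative, so we may sum under the integral. Including the factor $\varepsilon$ from $\mathsf{draw}$ gives (9). ∎

### 5.2. Differential transcendence

**Lemma 5.3.** *Let $L$ be an entire function such that*
$$L(u+1)=\frac u\kappa L(u)+b(u),\qquad b(u)=b_0+b_1e^{-u},$$
*with constants $b_0\ne0$ and $b_1$. Then $L$ is not differentially algebraic.*

*Proof.* Let $K=\mathbb C(u,e^u)$, let $\sigma$ be the shift $u\mapsto u+1$, and put $r=u/\kappa$. We first show that none of the following equations has a solution $h\in K$:

- (a) $r^D\sigma h=h$, with $D\ge1$ and $h\ne0$;
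- (b) $\sigma h-h=n/u$, with $n\ge1$;
- (c) $\sigma h=rh+b$.

Since $e^u$ is transcendental over $\mathbb C(u)$, we can expand $h$ as a formal Laurent series $\sum_ih_i(u)(e^{u})^i$ with rational functions $h_i$. The shift replaces $h_i(u)$ by $e^ih_i(u+1)$.

In (a), a nonzero $h_i$ would give rational functions of different degrees on the two sides. In (b), the residues of $h_0(u+1)-h_0(u)$ sum to $0$, whereas $n/u$ has residue $n$.

In (c), we get $h_0(u+1)=r\,h_0(u)+b_0$. If $h_0$ had poles, choose a pole $\zeta$ with least real part. Then only the left side would have a pole at $\zeta-1$. So $h_0$ is a polynomial. Comparing degrees forces $h_0=0$, which contradicts $b_0\ne0$.

Now extend $\sigma$ to the polynomial ring $K[y_0,y_1,\dots]$ by
$$\sigma y_n=r\,y_n+\frac n\kappa\,y_{n-1}+b^{(n)},$$
where the middle summand is absent for $n=0$. This is the formula for $L^{(n)}(u+1)$. So $\sigma$ preserves the ideal of polynomials that vanish at $(L,L',\dots)$.

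Order the monomials lexicographically, comparing the variables of highest index first. This is a well-order. If the leading monomial of $P$ has total degree $D$ and coefficient $h$, then $\sigma P$ has the same leading monomial, with coefficient $r^D\sigma h$.

Suppose that the ideal is nonzero. Take a monic member $P$ with least leading monomial, and let $D$ be the degree of that monomial. By minimality,
$$\sigma P=r^DP.\tag{10}$$
Clearly $P\ne1$. It therefore suffices to show that $1$ is the only monic polynomial satisfying (10), where $D$ is the degree of its leading monomial.

Take a counterexample $P$ with least leading monomial, and let $y_n$ be its highest variable. Write
$$P=Ay_n^l+By_n^{l-1}+\cdots,\qquad l\ge1,\quad A,B\in K[y_0,\dots,y_{n-1}].$$
Comparing the coefficients of $y_n^l$ in (10) gives $\sigma A=r^{D-l}A$. By minimality, $A=1$ and $D=l$. Comparing the coefficients of $y_n^{l-1}$ now shows that $h=-B/l$ satisfies
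$$\sigma h=rh+\frac n\kappa\,y_{n-1}+b^{(n)}.$$

For $n=0$ this is equation (c). For $n\ge1$, put $\tilde h=\partial h/\partial y_{n-1}$. Since $\partial(\sigma h)/\partial y_{n-1}=r\,\sigma\tilde h$, we obtain $\sigma\tilde h-\tilde h=n/u$. If $\tilde h\in K$, this is equation (b). Otherwise the leading coefficient of $\tilde h$ solves an equation of type (a). Each case is impossible. ∎

*Proof of Theorem 5.1.* Formula (9) is Lemma 5.2. With $g$ as in its proof, define the entire functions
$$L(u)=\int_0^1e^{-ut}g(t)\,dt,\qquad N(u)=e^uL(u)+e^{-u}L(-u).$$
The function (9) is a nonzero multiple of $N(\omega u)$. If it were differentially algebraic on an interval, then $N$ would be differentially algebraic on $\mathbb C$, by the identity theorem.

Since $g'=\kappa e^{-t}g$, integration by parts gives
$$\kappa L(u+1)=uL(u)-g(0)+g(1)e^{-u}.\tag{11}$$
As $g(0)\ne0$, Lemma 5.3 shows that $L$ is not differentially algebraic.

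Applying (11) at $u$ and at $-u-1$ gives
$$N(u+1)=\frac{e\,u}{\kappa}\,e^uL(u)-\frac{\kappa}{e\,(u+1)}\,e^{-u}L(-u)+h(u)$$
for some $h\in\mathbb C(u,e^u)$. The rational functions $eu/\kappa$ and $-\kappa/(e(u+1))$ are different. So this equation and the definition of $N$ can be solved for $L(u)$, which therefore belongs to the field $\mathbb C(u,e^u,N(u),N(u+1))$. If $N$ were differentially algebraic, $L$ would be too, a contradiction. ∎

## 6. Conclusion

The reduction of CTMC model checking to linear equations and ODEs extends from one clock to two, and to any number of clocks at width at most two. Each level of the resulting hierarchy is strict. At width one, the acceptance probability is an exponential polynomial on each region. At width two it is described by exponential ODEs, and it need not be an exponential polynomial. With three clocks it need not be differentially algebraic.

Theorem 5.1 concerns the acceptance probability as a function of the clock values. It makes no claim about the arithmetic nature of the single number $\Pr(\mathcal C\models\mathcal A)$, or about its approximation. We also leave open whether exact comparison with a threshold is decidable for all two-clock DTA and rational CTMCs. By Theorem 4.5, a zero test for polynomial expressions in the values of the exponential ODEs constructed here would suffice.

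## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[2] E. Asarin, N. Basset and A. Degorre. Entropy of regular timed languages. *Information and Computation* 241, 2015.

[3] A. Aziz, K. Sanwal, V. Singhal and R. Brayton. Model-checking continuous-time Markov chains. *ACM Transactions on Computational Logic* 1, 2000.

[4] B. Barbot, T. Chen, T. Han, J.-P. Katoen and A. Mereacre. Efficient CTMC model checking of linear real-time objectives. *TACAS*, 2011.

[5] T. Brázdil, J. Krčál, J. Křetínský, A. Kučera and V. Řehák. Measuring performance of continuous-time stochastic processes using timed automata. *HSCC*, 2011. arXiv:1101.4204.

[6] T. Chen, M. Diciolla, M. Kwiatkowska and A. Mereacre. Time-bounded verification of CTMCs against real-time specifications. *FORMATS*, 2011.

[7] T. Chen, T. Han, J.-P. Katoen and A. Mereacre. Model checking of continuous-time Markov chains against timed automata specifications. *Logical Methods in Computer Science* 7(1:12), 2011. arXiv:1101.3694.

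[8] S. Donatelli, S. Haddad and J. Sproston. Model checking timed and stochastic properties with CSL$^{\mathrm{TA}}$. *IEEE Transactions on Software Engineering* 35, 2009.

[9] Y. Feng, J.-P. Katoen, H. Li, B. Xia and N. Zhan. Monitoring CTMCs by multi-clock timed automata. *CAV*, 2018.

[10] H. Fu. Approximating acceptance probabilities of CTMC-paths on multi-clock deterministic timed automata. *HSCC*, 2013. arXiv:1210.4787.

[11] I. Gohberg and M. A. Kaashoek. Time varying linear systems with boundary conditions and integral operators I. *Integral Equations and Operator Theory* 7, 1984.

[12] C. Hardouin and M. F. Singer. Differential Galois theory of linear difference equations. *Mathematische Annalen* 342, 2008.

[13] O. Hölder. Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Mathematische Annalen* 28, 1887.

[14] A. Horváth, M. Paolieri, L. Ridi and E. Vicario. Transient analysis of non-Markovian models using stochastic state classes. *Performance Evaluation* 69, 2012.
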